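\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem}
\setlist[enumerate]{label=(\roman*),font=\upshape}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tor}[1]{|#1|_{\mathbb{T}}}

\title{Sharp Convergence Conditions for the\\ Anisotropic Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The anisotropic \emph{Proximal Point Algorithm} (PPA) preconditions a maximal monotone operator with the gradient of a Legendre function. Laude and Patrinos proved that its residual vanishes if the iterates have a limit point. For a class of prox-functions containing their standard examples, we weaken this hypothesis to $\sum_k(1+d_k)^{-2}=\infty$, where $d_k$ is the distance of the $k$th iterate to the solution set. The exponent $2$ is optimal. For every nonquadratic even separable prox-function satisfying a mild smoothness condition, and every $\gamma\in(\frac12,1]$, we construct a finite-dimensional problem with a unique solution on which $d_k\asymp k^\gamma$ and the residual stays away from zero. For the hyperbolic cosine and exponential prox-functions, we show that one limit point forces convergence of the whole sequence. For $\frac1p\|\cdot\|_p^p$ with $p\neq2$ this is false, but the steps obey a dimension-free bound with optimal exponent $\frac12$. For piecewise polyhedral operators no hypothesis on the iterates is needed.
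\end{abstract}

\section{Introduction}
\subsection{Motivation and prior work}
Let $T$ be a maximal monotone operator on $\R^n$ that has a zero. Given a prox-function $\phi$, the anisotropic PPA computes
\begin{equation}\label{eq:ppa}
v^k\in T(x^{k+1}),\qquad x^{k+1}=x^k-\nabla\phi^*(v^k).
\end{equation}
For quadratic $\phi$ this is the classical PPA. Its iterates converge to a zero \cite{Roc76}, and its residuals $v^k$ satisfy an $O(k^{-1/2})$ bound \cite{BL78,GY20}. Luque \cite{Luq84} extended convergence to preconditioners that preserve directions, and rates for powers of the Euclidean norm appear in \cite{GG23}. All of these results rest on Fej\'er monotonicity of the iterates.

That property is lost for the standard separable prox-functions
\begin{equation}\label{eq:examples}
\tfrac1p\|x\|_p^p\quad(p\neq2),\qquad \sum_i(\cosh x_i-1),\qquad \sum_i(e^{|x_i|}-|x_i|-1).
\end{equation}
Related failures for gradient methods in normed spaces are studied in \cite{Oht23,RQ26}. When $T$ is a subdifferential, one can use function values instead \cite{OBLP23}. For general $T$, the best result we know is the global convergence theorem of Laude and Patrinos \cite[Section 4]{LP}:
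\begin{quote}
If $\{x^k\}$ has a limit point, then $v^k\to0$ and all limit points are zeros of $T$.
\end{quote}
They verify the hypothesis for coercive $T$, obtain convergence of the full sequence for uniformly monotone $T$, and derive local rates under a growth condition. This leaves three questions. How far can the hypothesis be weakened? Does the full sequence converge? Is there a rate without a growth condition?

\subsection{Contributions}
We answer these questions for all prox-functions in \eqref{eq:examples}. Let $d_k$ be the distance from $x^k$ to $\zer T$.

\emph{The hypothesis.} For every prox-function, $\liminf_k d_k<\infty$ implies $v^k\to0$. For a class containing \eqref{eq:examples}, it suffices that
\begin{equation}\label{eq:series}
\sum_{k=0}^\infty(1+d_k)^{-2}=\infty
\end{equation}
(Theorem~\ref{thm:main}). For instance, $d_k=O(\sqrt{k\log k})$ is enough. Conversely, the iterates can escape like $k^\gamma$, with nonvanishing residual, for every $\gamma\in(\frac12,1]$ (Theorem~\ref{thm:escape}). This happens for every nonquadratic even separable prox-function with a little smoothness. Thus the hypothesis cannot be dropped, and the exponent $2$ in \eqref{eq:series} cannot be lowered. It can be dropped for piecewise polyhedral $T$, which covers convex quadratic programming (Theorem~\ref{thm:poly}).

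\emph{The conclusion.} For the last two functions in \eqref{eq:examples}, the hypothesis of \cite{LP} already implies that $x^k$ converges and that $v^k=o(k^{-1/2})$ (Theorem~\ref{thm:full}). For $\frac1p\|\cdot\|_p^p$ with any $p\ne2$, the limit points can fill a segment, even if $T$ has bounded domain (Theorem~\ref{thm:wander}).

\emph{The rate.} For $\frac1p\|\cdot\|_p^p$ we bound the steps with constants that depend only on $p$. If $\zer T$ is bounded and \eqref{eq:series} holds, the steps are $o(k^{-1/2})$ (Theorem~\ref{thm:rate}). This exponent is also optimal (Theorem~\ref{thm:wander}).

Our positive results start from two inequalities of \cite{LP}, which we combine with the Hardy--Littlewood maximal inequality. The counterexamples are finite-dimensional. Their dimension depends on the prox-function and on the exponent, and we do not estimate it.

\subsection{Standing assumptions and notation}
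As in \cite{LP}, a \emph{prox-function} is a differentiable, strictly convex, super-coercive function $\phi:\R^n\to\R$ with $\nabla\phi(0)=0$. We normalize $\phi(0)=0$. The conjugate $\phi^*$ is again a prox-function, and $\nabla\phi^*=(\nabla\phi)^{-1}$. With $y=\nabla\phi^*(w)$, its Bregman distance is
\begin{equation}\label{eq:bregman}
D(v,w):=\phi^*(v)-\phi^*(w)-\langle y,v-w\rangle=\phi^*(v)+\phi(y)-\langle y,v\rangle .
\end{equation}
Throughout, $T$ is maximal monotone and $Z:=\zer T\ne\emptyset$. The Euclidean norm is $\|\cdot\|$, and $d_k:=\min_{z\in Z}\|x^k-z\|$. The exponents $p,q\in(1,\infty)$ are conjugate. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

\subsection{Paper organization}
Section~\ref{sec:basic} collects basic estimates. Section~\ref{sec:conv} contains the convergence results, and Section~\ref{sec:sharp} proves their sharpness. Section~\ref{sec:alm} treats the proximal augmented Lagrangian method, and Section~\ref{sec:concl} lists what remains open.

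\section{The algorithm and its basic estimates}\label{sec:basic}
The iteration \eqref{eq:ppa} is well defined, and $x^0$ determines it uniquely \cite[Section 3]{LP}. We denote its steps by
\[
y^k:=x^k-x^{k+1}=\nabla\phi^*(v^k).
\]
The following facts come from \cite[Section 4]{LP}. We include the short proof.

\begin{lemma}\label{lem:basic}
The iterates have the following properties:
\begin{enumerate}
\item $\phi^*(v^{k+1})\le\phi^*(v^k)-D(v^k,v^{k+1})$.
\item $\{v^k\}$ and $\{y^k\}$ are bounded, and $v^{k+1}-v^k\to0$. Either $v^k\to0$ or $\inf_k\langle y^k,v^k\rangle>0$.
\item $\sum_{i=k}^{k+N}\langle y^i,v^{k+N}\rangle\le\langle x^k-z,v^{k+N}\rangle$ for all $z\in Z$ and $k,N\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
``(i)'': The right side minus the left side equals $\langle x^{k+1}-x^{k+2},v^k-v^{k+1}\rangle\ge0$.

``(ii)'': By (i), $\phi^*(v^k)$ is nonincreasing and $D(v^k,v^{k+1})\to0$. This gives boundedness. It also gives $v^{k+1}-v^k\to0$, since $D$ is continuous and positive off the diagonal. The alternative follows from $\langle y^k,v^k\rangle\ge\phi^*(v^k)$.

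``(iii)'': This is the inequality $\langle x^{k+N+1}-z,v^{k+N}\rangle\ge0$.
\end{proof}

To use (i) quantitatively we need a lower bound on $D$.

\begin{definition}\label{def:regular}
We call $\phi$ \emph{regular} if there is a continuous injective map $\Phi:\R^n\to\R^n$ with the following property. For every bounded set $B$ there is $c>0$ such that
\[
D(v,w)\ge c\|\Phi(v)-\Phi(w)\|^2\qquad\text{for all }v,w\in B.
\]
\end{definition}

By the next lemma, all functions in \eqref{eq:examples} are regular.

\begin{lemma}\label{lem:regular}
The following hold:
\begin{enumerate}
\item If $\nabla\phi$ is locally Lipschitz, then $\phi$ is regular, with $\Phi$ the identity.
\item Let $\phi=\frac1p\|\cdot\|_p^p$, and let $\Phi(v)_i=\sign(v_i)|v_i|^{q/2}$ be the Mazur map. There is $L_p\geq 1$, depending only on $p$, such that
\[
L_p^{-1}\|\Phi(v)-\Phi(w)\|^2\le D(v,w)\le L_p\|\Phi(v)-\Phi(w)\|^2\qquad\text{for all }v,w.
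\]
\end{enumerate}
\end{lemma}
\begin{proof}
``(i)'': Let $L\ge1$ be a Lipschitz constant of $\nabla\phi$ on a ball containing $\nabla\phi^*(B)+B-B$. For $v,w\in B$ put $y=\nabla\phi^*(w)$ and $y'=y+(v-w)/L$. Insert $\phi^*(v)\ge\langle y',v\rangle-\phi(y')$ into \eqref{eq:bregman}. The descent lemma then gives $D(v,w)\ge\|v-w\|^2/(2L)$.

``(ii)'': By separability, homogeneity and symmetry, we may take $n=1$ and $w\in\{0,1\}$. For $w=0$ the ratio $D(v,w)/|\Phi(v)-\Phi(w)|^2$ equals $1/q$. For $w=1$ it is continuous and positive in $v\ne1$. It tends to $2(q-1)/q^2$ as $v\to1$ and to $1/q$ as $|v|\to\infty$.
\end{proof}

Finally, we recall the Hardy--Littlewood maximal inequality \cite{HL30}. For nonnegative numbers $a_i$ and every $K$,
\begin{equation}\label{eq:HL}
\sum_{k\ge K}(a_k^*)^2\le4\sum_{i\ge K}a_i^2,\qquad\text{where}\quad a_k^*:=\sup_{N\ge1}\frac1N\sum_{i=k}^{k+N-1}a_i .
\end{equation}

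\section{Convergence analysis}\label{sec:conv}
\subsection{Global convergence}
By Lemma~\ref{lem:basic}(iii), a nonvanishing residual must change by a fixed amount within $O(1+d_k)$ steps after time $k$. By Lemma~\ref{lem:basic}(i), each change lowers $\phi^*(v^k)$. The maximal inequality lets us add up these losses although the time windows overlap.

\begin{theorem}\label{thm:main}
The following hold:
\begin{enumerate}
\item If $\liminf_kd_k<\infty$, then $v^k\to0$.
\item If $\phi$ is regular and $\sum_k(1+d_k)^{-2}=\infty$, then $v^k\to0$.
\item If $v^k\to0$, then every limit point of $\{x^k\}$ lies in $Z$. If in addition $Z$ is bounded, then $\{x^k\}$ is bounded and $d_k\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(i), (ii)'': Suppose that $v^k\not\to0$. By Lemma~\ref{lem:basic}(ii) there are $\varepsilon,R>0$ with $\langle y^k,v^k\rangle\ge2\varepsilon$ and $\|v^k\|\le R$ for all $k$. Let $\Phi$ be the identity for (i), and the map of Definition~\ref{def:regular} for (ii). The inverse of $\Phi$ is uniformly continuous on the image of a compact ball, and $\{y^k\}$ is bounded. Hence there is $\delta>0$ such that
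\[
\|\Phi(v^i)-\Phi(v^j)\|\le\delta\quad\Longrightarrow\quad\langle y^i,v^j\rangle\ge\varepsilon .
\]
Put $a_i:=\|\Phi(v^{i+1})-\Phi(v^i)\|$. Fix $k$ and let $N:=\lfloor Rd_k/\varepsilon\rfloor+1$. If $\sum_{i=k}^{k+N-1}a_i\le\delta$, then Lemma~\ref{lem:basic}(iii) gives $(N+1)\varepsilon\le Rd_k$, which is false. Therefore
\[
a_k^*\ge\frac{\delta}{1+Rd_k/\varepsilon}\qquad\text{for all }k.
\]
Since $a_i\to0$, we have $a_k^*\to0$, and so $d_k\to\infty$. This proves (i). If $\phi$ is regular, Lemma~\ref{lem:basic}(i) gives $\sum_ia_i^2<\infty$. Then \eqref{eq:HL} yields $\sum_k(1+d_k)^{-2}<\infty$, which proves (ii).

``(iii)'': The first claim holds because $\gph T$ is closed. Suppose that $\|x^{k+1}\|\to\infty$ and $x^{k+1}/\|x^{k+1}\|\to u$ along a subsequence. For $(x,v)\in\gph T$, divide $\langle x^{k+1}-x,v^k-v\rangle\ge0$ by $\|x^{k+1}\|$ and pass to the limit to get $\langle u,v\rangle\le0$. Hence $\langle z+tu-x,-v\rangle\ge0$ for all $z\in Z$ and $t\ge0$. By maximality $z+tu\in Z$, so $Z$ is unbounded. For bounded $Z$ the iterates are therefore bounded, and the first claim gives $d_k\to0$.
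\end{proof}

In particular, if $\phi$ is regular and $Z$ is bounded, the three conditions \eqref{eq:series}, $v^k\to0$ and $d_k\to0$ are equivalent.

\subsection{Convergence of the full sequence}
If $\phi$ is close to a quadratic at the origin, Fej\'er monotonicity holds near the solution set. The next result applies to the last two functions in \eqref{eq:examples}, with $M$ the identity.

\begin{theorem}\label{thm:full}
Assume that $\nabla\phi(y)=My+O(\|y\|^2)$ as $y\to0$, with $M$ symmetric positive definite. Suppose that $\{x^k\}$ has a limit point or, more generally, that $\liminf_kd_k=0$. Then $x^k$ converges to a point of $Z$, $\sum_k\|y^k\|^2<\infty$, and $\|v^k\|=o(k^{-1/2})$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, in either case $v^k\to0$, $y^k\to0$ and $\liminf_kd_k=0$. Write $\|x\|_M^2=\langle x,Mx\rangle$. Since $\langle x^{k+1}-z,v^k\rangle\ge0$ and $v^k=My^k+O(\|y^k\|^2)$, there are $L>0$ and $K_0$ such that, for all $z\in Z$ and $k\ge K_0$,
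\begin{align*}
\|x^{k+1}-z\|_M^2&=\|x^k-z\|_M^2-\|y^k\|_M^2-2\langle x^{k+1}-z,My^k\rangle\\
&\le\|x^k-z\|_M^2-\big(1-L\|x^{k+1}-z\|_M\big)\|y^k\|_M^2 .
\end{align*}
Enlarge $K_0$ so that $\|y^k\|_M\le1/(4L)$ for $k\ge K_0$. If $\|x^K-z\|_M\le1/(4L)$ for some $K\ge K_0$ and $z\in Z$, induction gives
\begin{equation}\label{eq:fejer}
\|x^{k+1}-z\|_M^2\le\|x^k-z\|_M^2-\tfrac12\|y^k\|_M^2\qquad\text{for all }k\ge K.
\end{equation}
Such a pair $(K,z)$ exists because $\liminf_kd_k=0$. Thus $\sum_k\|y^k\|^2<\infty$, and $\{x^k\}$ has a limit point $x^\infty\in Z$. Applying \eqref{eq:fejer} with $z=x^\infty$ shows that $x^k\to x^\infty$.

Finally, $\phi^*(v^k)=\langle y^k,v^k\rangle-\phi(y^k)=\frac12\|y^k\|_M^2+O(\|y^k\|^3)$ is summable and nonincreasing. It is therefore $o(1/k)$, which gives the rate.
\end{proof}

\subsection{Rates without a growth condition}
For powers of the $\ell^p$-norm, the proof of Theorem~\ref{thm:main} can be made scale-invariant.

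\begin{theorem}\label{thm:rate}
Let $\phi=\frac1p\|\cdot\|_p^p$ and $\rho_k:=\min_{z\in Z}\|x^k-z\|_p$. There is a constant $C_p$, depending only on $p$, such that the following hold:
\begin{enumerate}
\item For every $K\ge0$, with the convention $0/0=0$,
\[
\sum_{k\ge K}\frac{\|y^k\|_p^{p+2}}{\rho_k^2}\le C_p\|y^K\|_p^p .
\]
\item For all $k\ge K\ge 0$, we have $\|y^k\|_p\le C_p(k-K+1)^{-1/2}\max_{K\le i\le k}\rho_i$.
\item If $Z$ is bounded and \eqref{eq:series} holds, then $\|y^k\|_p=o(k^{-1/2})$ and $\|v^k\|_q=o(k^{-(p-1)/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(i)'': Let $\Phi$ be the Mazur map, $w^k:=\Phi(v^k)$ and $a_i:=\|w^{i+1}-w^i\|$. The sequence $\|w^k\|^2=\|v^k\|_q^q=\|y^k\|_p^p$ is nonincreasing. By \eqref{eq:bregman} and Lemma~\ref{lem:regular}(ii),
\[
\langle y^i,v^j\rangle\ge\tfrac1p\|w^i\|^2+\tfrac1q\|w^j\|^2-L_p\|w^i-w^j\|^2 .
\]
Choose $\delta\in(0,1)$ with $(1-\delta)^2-L_p\delta^2\ge\frac12$. Fix $k$ with $y^k\ne0$. Lemma~\ref{lem:basic}(iii) with $N=0$ gives $\|y^k\|_p\le\rho_k$, so $N:=\lfloor2\rho_k/\|y^k\|_p\rfloor\ge2$. If $\sum_{i=k}^{k+N-1}a_i\le\delta\|w^k\|$, the same lemma gives
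\[
\tfrac12(N+1)\|y^k\|_p^p\le\rho_k\|v^{k+N}\|_q\le\rho_k\|y^k\|_p^{p-1},
\]
contrary to the choice of $N$. Hence $a_k^*\ge\delta\|y^k\|_p^{p/2+1}/(2\rho_k)$. Since $\sum_{i\ge K}a_i^2\le L_p\phi^*(v^K)\le L_p\|y^K\|_p^p$, inequality \eqref{eq:HL} proves (i) with the constant $C:=16L_p/\delta^2$.

``(ii)'': Let $R$ be the maximum in (ii), and assume $\tau:=\|y^k\|_p>0$. For $l\ge0$, consider the indices $i\in[K,k]$ with $2^l\tau\le\|y^i\|_p<2^{l+1}\tau$. Applying (i) from the first of them shows that there are at most $2^pC4^{-l}R^2/\tau^2$ such indices. Summing over $l$ gives $k-K+1\le2^{p+1}CR^2/\tau^2$.

``(iii)'': Theorem~\ref{thm:main} gives $\rho_k\to0$. Apply (ii) with $K=\lfloor k/2\rfloor$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
In this section $\phi(x)=\sum_ih(x_i)$, in whichever dimension is being considered. We put $g:=(h^*)'$ and assume:
\begin{itemize}
\item[(S)] $h$ is an even, nonquadratic prox-function on $\R$, and $G(t):=g(t^r)$ is of class $C^2$ for some odd integer $r\ge1$.
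\end{itemize}
The three functions in \eqref{eq:examples} satisfy (S), with $r>2/(q-1)$, $r=1$ and $r=3$, respectively. Under (S), $g$ is odd, strictly increasing and not linear.

As in performance estimation \cite{GY20}, we prescribe the iterates first and obtain $T$ as a maximal extension of a monotone set \cite[Proposition 12.6]{RW98}. If $x^{k+1}=x^k-y^k$, the pairs $(x^{k+1},v^k)$ form a monotone set exactly when
\begin{equation}\label{eq:P}
P_{ij}:=\Big\langle\sum_{k=i+1}^jy^k,\;v^i-v^j\Big\rangle\ge0\qquad\text{for all }i<j.
\end{equation}
We first construct periodic curves that satisfy a strict continuous version of \eqref{eq:P}. We then run through several of them, at decreasing speed and with incommensurable frequencies.

\subsection{Monotone loops}
A \emph{loop} is a $1$-periodic $C^2$ map $F:\R\to\R^n$. With it we associate the $C^2$ maps $V=F^r$ and $Y=G(F)$, defined componentwise, so that $Y=\nabla\phi^*(V)$. A bar denotes the mean over one period, and $\tor{\tau}$ is the distance from $\tau$ to $\mathbb Z$. Define
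\[
Q(\theta,\tau):=\Big\langle\int_\theta^{\theta+\tau}(Y-\bar Y),\;V(\theta)-V(\theta+\tau)\Big\rangle .
\]
This function is $1$-periodic in both arguments, and $Q(\theta,-\tau)=Q(\theta-\tau,\tau)$.

For any $C^2$ curves $y,v$, expanding the double integral below shows that
\begin{equation}\label{eq:identity}
\Big\langle\int_a^by,\;v(a)-v(b)\Big\rangle=\frac12\int_a^b\!\!\int_a^b\langle y(t)-y(s),v'(t)-v'(s)\rangle\,ds\,dt-(b-a)\int_a^b\langle y,v'\rangle .
\end{equation}
Accordingly, we set
\[
\cK_F(\theta,\tau):=\frac1{2\tau^4}\int_\theta^{\theta+\tau}\!\!\int_\theta^{\theta+\tau}\langle Y(t)-Y(s),V'(t)-V'(s)\rangle\,ds\,dt .
\]
Writing the two differences as integrals of $Y'$ and $V''$, we see that $\cK_F$ extends continuously to $\R\times[0,\frac12]$, with
\begin{equation}\label{eq:K}
\cK_F(\theta,0)=\tfrac1{12}\langle Y'(\theta),V''(\theta)\rangle,\qquad|\cK_F|\le\tfrac1{12}\sup\|Y'\|\,\sup\|V''\| .
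\end{equation}
When loops are stacked into a longer vector, their functions $\cK_F$ add. Since $\langle Y-\bar Y,V'\rangle$ is the derivative of the periodic function $\phi^*(V)-\langle\bar Y,V\rangle$, identity \eqref{eq:identity} has two consequences. First,
\begin{equation}\label{eq:QK}
Q(\theta,\tau)=\tau^4\cK_F(\theta,\tau)\qquad\text{if $\phi^*(V)$ and $\langle\bar Y,V\rangle$ are constant.}
\end{equation}
Second, if $\bar Y=0$, the mean $\bar\cK_F(\tau)$ over $\theta$ satisfies
\begin{equation}\label{eq:corr}
\tau^4\bar\cK_F(\tau)=\int_0^1Q(\theta,\tau)\,d\theta=\int_0^\tau\big(\Gamma(t)-\Gamma(-t)\big)\,dt,
\end{equation}
where $\Gamma(t):=\int_0^1\langle Y(\theta+t),V(\theta)\rangle\,d\theta$. For quadratic $h$ the function $\Gamma$ would be even, and $\bar\cK_F$ would vanish. Under (S) we can make $\bar\cK_F$ positive.

\begin{lemma}\label{lem:positive}
There is a $C^\infty$ loop $F$ with $\bar Y=0$ and $\bar\cK_F>0$ on $[0,\frac12]$.
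\end{lemma}
\begin{proof}
\emph{Step 1: small $\tau$.} The function $g$ is $C^2$ and not affine on $(0,\infty)$. Hence $g''$ has no zero on some interval $[c_1,c_2]\subset(0,\infty)$. We define a smooth scalar function $f_1$, supported in $(0,\frac12)$, by four pieces separated by intervals of constancy. It rises from $0$ to $c_1^{1/r}$, and then rises to $c_2^{1/r}$. It retraces the second rise backwards at half speed, and finally retraces the first rise backwards at the original speed.

On the second rise, integration by parts gives
\[
I:=\int Y'V''=\int g'(V)V'V''=-\tfrac12\int g''(V)(V')^3\ne0 .
\]
Retracing a piece backwards at speed $\sigma$ multiplies $\int Y'V''$ by $-\sigma^2$. The four pieces therefore contribute $\frac34I$ in total. Extend $f_1$ by $f_1(\theta+\frac12)=-f_1(\theta)$. Then $\bar Y=0$ and $\int_0^1Y'V''=\frac32I$. After reversing time if necessary, \eqref{eq:K} gives $\bar\cK_{f_1}>0$ on some interval $[0,\tau_0]$ with $\tau_0>0$.

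\emph{Step 2: the remaining $\tau$.} As $g$ is not linear, there are $b_1,b_2>0$ with $b:=g(b_1)b_2-g(b_2)b_1>0$. Choose nondegenerate compact intervals $A_1,A_2\subset(0,\frac14)$ whose lengths satisfy $g(b_1)|A_1|=g(b_2)|A_2|$, with $A_1$ to the left of $A_2$ at a distance $\tau_1\in(0,\tau_0)$. Consider the periodic step function equal to $b_1^{1/r}1_{A_1}-b_2^{1/r}1_{A_2}$ on $[0,1]$. For this function,
\[
\Gamma(t)-\Gamma(-t)=b\,|A_2\cap(A_1+t)|\qquad(0\le t\le\tfrac12).
\]
Hence the continuous function $H(\tau):=b\tau^{-4}\int_0^\tau|A_2\cap(A_1+t)|\,dt$ vanishes on $[0,\tau_1]$ and is positive on $(\tau_1,\frac12]$. Fix an integer $L\geq1$ with $\bar\cK_{f_1}+LH>0$ on $[0,\frac12]$.

Now let $f_2:=b_1^{1/r}\chi_1-b_2^{1/r}\chi_2$, extended periodically. Here $\chi_i$ is smooth, symmetric about the midpoint of $A_i$, and satisfies $0\le\chi_i\le1_{A_i}$. As $\chi_i\to1_{A_i}$ in $L^1$ along continuous families, the two integrals $\int G(b_i^{1/r}\chi_i)$ tend to the same limit from below. By the intermediate value theorem, we can therefore keep $\bar Y=0$ along a sequence of such cutoffs.

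By symmetry, the correlation of each bump with itself contributes an even function to $\Gamma$. The cross terms vanish for $|t|\le\tau_1$. Thus $\bar\cK_{f_2}=0$ on $[0,\tau_1]$. Moreover, $\Gamma$ converges uniformly to the correlation of the step function. By \eqref{eq:corr}, $\bar\cK_{f_2}\to H$ uniformly on $[0,\frac12]$. For sufficiently accurate cutoffs, the stack of $f_1$ and $L$ copies of $f_2$ has the required properties.
\end{proof}

Next we add five coordinates, which let us prescribe the mean of $Y$ and keep $\phi^*(V)$ constant.

\begin{proposition}\label{prop:loops}
There are a dimension $n_0$, a vector $u\in\R^{n_0}\setminus\{0\}$, numbers $E,\varepsilon_0>0$, and a $C^2$ map $F:\R\times\Xi\to\R^{n_0}$, where $\Xi:=[-\varepsilon_0,\varepsilon_0]^3$, with the following property. For every $\xi=(a,e,s)\in\Xi$, the map $F(\cdot,\xi)$ is a loop, and:
\begin{enumerate}
\item $\langle u,V\rangle\equiv a$, $\ \phi^*(V)\equiv E+e$, and $\bar Y=-su$.
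\item $Q(\theta,\tau)\ge\tor{\tau}^4$ for all $\theta,\tau$, and $\langle\partial_\theta Y,\partial_\theta^2V\rangle\ge12$.
\end{enumerate}
\end{proposition}
\begin{proof}
We stack three blocks.

\emph{First block.} Write $\mathbf 1=(1,1,1)$. The set $\Sigma:=\{f\in\R^3\setminus\{0\}:\sum_if_i^r=0\}$ is a smooth surface. It is connected, being homeomorphic to a punctured plane. Its image $G(\Sigma)$ is symmetric about $0$ and contains nonzero multiples of $(1,-1,0)$ and $(0,1,-1)$. It also contains a vector not orthogonal to $\mathbf1$, since otherwise $g$ would be additive and hence linear. So there is a smooth loop $F_0$ in $\Sigma$ such that $G(F_0)$ passes through the vectors of a basis and their negatives.

For small $a$, the implicit function theorem gives loops $F_a=F_0+\zeta(\cdot,a)\mathbf1$, jointly smooth and with $\zeta(\cdot,0)=0$, such that $\sum_iF_{a,i}^r\equiv a$. Put $Y_a=G(F_a)$. We adjust the mean by a change of parameter, a device familiar from convex integration \cite{Gro86}. For $(a,s)=(0,0)$, the function
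\[
\R^3\ni w\mapsto\int_0^1\exp\langle w,Y_a(t)+s\mathbf1\rangle\,dt
\]
is coercive and has positive definite Hessian. For $(a,s)$ near $0$ it therefore has a critical point $w(a,s)$ that is $C^2$ in $(a,s)$. Let $\pi_{a,s}$ be the periodic function of mean one proportional to $\exp\langle w(a,s),Y_a\rangle$. Then $\int_0^1\pi_{a,s}Y_a=-s\mathbf1$.

Reparametrize $F_a$ by $\theta=\frac12\int_0^t\pi_{a,s}$. For small $\varepsilon_0$, this gives a $C^2$ family $F^{(1)}$ of $\frac12$-periodic loops with $\langle\mathbf1,V^{(1)}\rangle\equiv a$ and $\bar Y^{(1)}=-s\mathbf1$.

\emph{Second block.} Let $\hat F$ be the loop of Lemma~\ref{lem:positive}. For even $N$, let $F^{(2)}$ be the stack of its shifts $\hat F(\cdot+l/N)$, $0\le l<N$. Then $\bar Y^{(2)}=0$. The Riemann sums $\cK_{F^{(2)}}/N$ converge uniformly to $\bar\cK_{\hat F}$, so
\begin{equation}\label{eq:large}
\min\cK_{F^{(2)}}\to\infty\qquad\text{as }N\to\infty.
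\end{equation}
The function $t\mapsto h^*(t^r)$ has derivative $rt^{r-1}G(t)$, so it is $C^3$. Hence so is $\cE:=\phi^*(\hat V)$. Every $1$-periodic $C^1$ function $f$ satisfies $|\sum_lf(\theta+l/N)-N\bar f|\le\sup|f'|$. Applying this to $\cE,\cE',\cE''$ shows that the $\frac12$-periodic function $\phi^*(V^{(2)})-N\bar\cE$ is bounded in $C^2$, uniformly in $N$.

\emph{Third block.} Choose $E_0>0$, independent of $N$, such that
\[
J(\theta,\xi):=E_0+e-\phi^*(V^{(1)})-\big(\phi^*(V^{(2)})-N\bar\cE\big)\ge1 .
\]
Let $F^{(3)}:=\varrho\,(\cos2\pi\theta,\sin2\pi\theta)$, where $\varrho=\varrho(\theta,\xi)>0$ solves
\[
h^*(\varrho^r\cos^r2\pi\theta)+h^*(\varrho^r\sin^r2\pi\theta)=J(\theta,\xi).
\]
The left side increases from $0$ to $\infty$ with positive derivative in $\varrho>0$. Hence $\varrho$ is unique, $C^2$ and $\frac12$-periodic in $\theta$. It follows that $F^{(3)}(\theta+\frac12,\xi)=-F^{(3)}(\theta,\xi)$, so $\bar Y^{(3)}=0$. The values of $J$ lie in a fixed compact subset of $(0,\infty)$, and its first two $\theta$-derivatives are bounded uniformly in $N$ and $\xi$. By \eqref{eq:K}, both $\cK_{F^{(1)}}$ and $\cK_{F^{(3)}}$ are bounded uniformly in $N$ and $\xi$.

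The stack $F$ of the three blocks satisfies (i), with $u=(\mathbf1,0,\dots,0)$ and $E=E_0+N\bar\cE$. By \eqref{eq:large}, we can fix $N$ so that $\cK_F\ge1$ for all $\xi$. Then (ii) follows from \eqref{eq:K}, \eqref{eq:QK} and the symmetries of $Q$.
\end{proof}

\subsection{From loops to sequences}
The lower bound on $Q$ degenerates after each full turn. We therefore use several copies of the loop that never complete a turn at nearly the same time.

Fix $\beta\in(0,\frac12)$, $\eta>0$ and an integer $m\ge2/\eta$. Put $\alpha_l:=2^{l/(m+1)}$ for $0\le l\le m$. These numbers form a basis of a real number field of degree $m+1$. By Perron's theorem \cite[Chapter V]{Cas57}, there is $c_0>0$ such that $\max_l\tor{\alpha_lN}\ge c_0N^{-1/m}$ for all integers $N\ge1$. Consequently, for every $\Delta_0>0$ there is $c>0$ such that
\begin{equation}\label{eq:dioph}
\omega(\Delta):=\max_{0\le l\le m}\tor{\alpha_l\Delta}\ge c\,\Delta^{-1/m}\qquad\text{for all real }\Delta\ge\Delta_0 .
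\end{equation}
Indeed, $\alpha_0=1$ gives $\omega(\Delta)\ge\Delta$ for $\Delta\le\frac12$. For $\Delta>\frac12$, a nearest integer $N$ satisfies $1\le N\le2\Delta$ and $\omega(N)\le3\omega(\Delta)$.

Let $\xi(t)=(a(t),e(t),s(t))\in\Xi$ be defined and $C^2$ for large $t$, with $\xi'=O(t^{-1})$ and $\xi''=O(t^{-2})$. Assume that either
\[
\mu=\nu=0,\qquad\text{or}\qquad h=\tfrac1p|\cdot|^p,\quad\mu>1-\beta,\quad\nu=(p-1)\mu .
\]
In both cases $\kappa:=1-\beta-\mu\ne0$. With the family of Proposition~\ref{prop:loops} and $\bu:=(u,\dots,u)$, define
\begin{equation}\label{eq:curves}
\begin{gathered}
y(t):=t^{-\mu}\big(Y(\alpha_lt^\beta,\xi(t))\big)_{l=0}^m,\qquad v(t):=t^{-\nu}\big(V(\alpha_lt^\beta,\xi(t))\big)_{l=0}^m,\\
\tilde y(t):=y(t)+t^{-\mu}s(t)\bu .
\end{gathered}
\end{equation}
Then $y=\nabla\phi^*(v)$. We call $\tilde y$ the \emph{oscillating part} of $y$, and $y-\tilde y$ its \emph{drift}. From now on, $c$ and $C$ denote positive constants that do not depend on $i$, $j$ or $t$.

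\begin{lemma}\label{lem:sample}
For every sufficiently small $\Delta_0>0$, the following hold for all sufficiently large integers $i<j$, where $\Delta:=j^\beta-i^\beta$:
\begin{enumerate}
\item $\big\|\sum_{k=i+1}^j\tilde y(k)\big\|\le C(i^\kappa+j^\kappa)$.
\item If $\Delta\ge\Delta_0$ and $j\le2i$, then
\[
\Big\langle\sum_{k=i+1}^j\tilde y(k),\;v(i)-v(j)\Big\rangle\ge-C(j-i)^2j^{\kappa-\nu-2+\eta}.
\]
\item If $\Delta\le\Delta_0$, then
\[
\Big\langle\sum_{k=i+1}^jy(k),\;v(i)-v(j)\Big\rangle\ge(j-i)\big(\phi^*(v(i))-\phi^*(v(j))\big)-C(j-i)^2j^{2\beta-2-\mu-\nu}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A subscript $l$ denotes the $l$th block. Put $\sigma:=(j-i)/j$.

``(i)'': The map $W(\theta,\xi):=\int_0^\theta(Y(\cdot,\xi)+su)$ is $C^2$ and periodic in $\theta$. For $W_l(t):=W(\alpha_lt^\beta,\xi(t))$ we have
\[
\frac{d}{dt}\,\frac{t^\kappa W_l(t)}{\alpha_l\beta}=\tilde y_l(t)+O(t^{\kappa-1}).
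\]
Also $\tilde y'(t)=O(t^{\beta-1-\mu})=O(t^{\kappa-1})$, because $\beta<\frac12$. Comparing the sum with the integral gives
\begin{equation}\label{eq:sum}
\sum_{k=i+1}^j\tilde y_l(k)=\frac{j^\kappa W_l(j)-i^\kappa W_l(i)}{\alpha_l\beta}+O\Big(\int_i^jt^{\kappa-1}\,dt\Big).
\end{equation}
This proves (i), since $W$ is bounded and $\kappa\ne0$.

``(ii)'': For $j\le2i$ we have $\xi(i)=\xi(j)+O(\sigma)$. By \eqref{eq:curves} and \eqref{eq:sum},
\begin{align*}
\sum_{k=i+1}^j\tilde y_l(k)&=\frac{j^\kappa}{\alpha_l\beta}\Big(W(\alpha_lj^\beta,\xi(j))-W(\alpha_li^\beta,\xi(j))+O(\sigma)\Big),\\
v_l(i)-v_l(j)&=j^{-\nu}\Big(V(\alpha_li^\beta,\xi(j))-V(\alpha_lj^\beta,\xi(j))+O(\sigma)\Big).
\end{align*}
Write $\omega=\omega(\Delta)$. By periodicity, the differences of $W$ and of $V$ on the right are $O(\omega)$. Their inner product is $Q(\alpha_li^\beta,\alpha_l\Delta)\ge\tor{\alpha_l\Delta}^4$. Summing over $l$, the left side of (ii) is at least
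\[
j^{\kappa-\nu}\big(c\omega^4-C\sigma\omega-C\sigma^2\big)\ge-C'j^{\kappa-\nu}\sigma^2\omega^{-2}.
\]
Here we used $C\sigma\omega\le c\omega^4+C^2\sigma^2/(4c\omega^2)$ and $\omega\le1$. Finally, \eqref{eq:dioph} gives $\omega^{-2}\le C\Delta^{2/m}\le Cj^\eta$.

``(iii)'': Since $\Delta\ge\beta\sigma j^\beta$, we now have $\sigma=O(j^{-\beta})$. In particular $j\le2i$. Differentiating \eqref{eq:curves} gives
\[
y_l'(t)=\alpha_l\beta\,t^{\beta-1-\mu}\big(\partial_\theta Y+O(t^{-\beta})\big),\qquad
v_l''(t)=(\alpha_l\beta)^2t^{2\beta-2-\nu}\big(\partial^2_\theta V+O(t^{-\beta})\big).
\]
On $[i,j]$, the phase $\alpha_lt^\beta$ varies by at most $2\Delta_0$, and $\xi$ varies by $O(j^{-\beta})$. By Proposition~\ref{prop:loops}(ii) and uniform continuity, $\langle y'(t),v''(t')\rangle\ge0$ for all $t,t'\in[i,j]$, provided $\Delta_0$ is small and $i$ is large. The double integral in \eqref{eq:identity} over $[i,j]^2$ is then nonnegative. As $\langle y,v'\rangle=(\phi^*\circ v)'$, we obtain
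\[
\Big\langle\int_i^jy,\;v(i)-v(j)\Big\rangle\ge(j-i)\big(\phi^*(v(i))-\phi^*(v(j))\big).
\]
The sum $\sum_{k=i+1}^jy(k)$ differs from $\int_i^jy$ by $O((j-i)j^{\beta-1-\mu})$. Since $v(i)-v(j)=O((j-i)j^{\beta-1-\nu})$, this proves (iii).
\end{proof}

\subsection{Escaping iterates}
We can now show that the exponent in Theorem~\ref{thm:main}(ii) is optimal.

\begin{theorem}\label{thm:escape}
Assume {\rm(S)} and let $\gamma\in(\frac12,1]$. There are a dimension $n$, a maximal monotone operator $T$ on $\R^n$, a starting point and a number $\delta>0$ such that:
\begin{enumerate}
\item $T^{-1}(v)=\{0\}$ whenever $\|v\|<\delta$. In particular, $Z=\{0\}$.
\item The iterates of \eqref{eq:ppa} satisfy $\|x^k\|\asymp k^\gamma$, and $\|v^k\|\ge\delta$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\beta\in(1-\gamma,\frac12)$ and $\eta>0$ with
\begin{equation}\label{eq:exponents}
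\eta<1-2\beta,\qquad2\eta<\gamma+\beta-1 .
\end{equation}
In \eqref{eq:curves} take $\mu=\nu=0$ and
\[
\xi(t)=\big(\varepsilon_0-t^{-\eta},\;t^{-\eta},\;\varepsilon_0t^{\gamma-1}\big).
\]
Put $y^k=y(k)$ and $v^k=v(k)$. We claim that $P_{ij}\ge0$ for all $j>i\ge k_0$, if $k_0$ is large enough. Note that $i^{-\eta}-j^{-\eta}\ge\eta(j-i)j^{-1-\eta}$.

Suppose that $\Delta\le\Delta_0$. Since $\phi^*(v(t))=(m+1)(E+t^{-\eta})$, Lemma~\ref{lem:sample}(iii) gives
\[
P_{ij}\ge(j-i)^2\big(\eta j^{-1-\eta}-Cj^{2\beta-2}\big).
\]
This is nonnegative for large $j$ by \eqref{eq:exponents}.

Suppose that $\Delta>\Delta_0$. Since $\langle\bu,v(t)\rangle=(m+1)(\varepsilon_0-t^{-\eta})$, the drift contributes
\[
(m+1)\,\varepsilon_0\,(i^{-\eta}-j^{-\eta})\sum_{k=i+1}^jk^{\gamma-1}\ge c(j-i)^2j^{\gamma-2-\eta}
\]
to $P_{ij}$. The oscillating part contributes at least $-C(j-i)^2j^{-1-\beta+\eta}$. For $j\le2i$ this is Lemma~\ref{lem:sample}(ii). For $j>2i$ it follows from Lemma~\ref{lem:sample}(i), because $v$ is bounded and $j-i>j/2$. By \eqref{eq:exponents} the drift dominates for large $j$, and the claim follows.

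Enlarge $k_0$ so that $\langle\bu,v^k\rangle\ge\varepsilon_0/2$ for $k\ge k_0$. For $R>0$, put $x^{k_0}=R\bu$ and $x^{k+1}=x^k-y^k$. By Lemma~\ref{lem:sample}(i),
\[
x^{k+1}=S_k\bu+O(k^{1-\beta}),\qquad S_k:=R+\varepsilon_0\sum_{i=k_0}^ki^{\gamma-1},
\]
where the error term does not depend on $R$. As $1-\beta<\gamma$, we have $\sup_{k\ge k_0}k^{1-\beta}/S_k\to0$ as $R\to\infty$. For large $R$ there is therefore $\delta>0$ such that
\[
\langle x^{k+1},v^k\rangle\ge\delta\|x^{k+1}\|>0\qquad\text{for all }k\ge k_0,
\]
and $\|x^k\|\asymp k^\gamma$. In particular $\|v^k\|\ge\delta$, and the set
\[
\{(x^{k+1},v^k):k\ge k_0\}\cup\{(0,w):\|w\|\le\delta\}
\]
is monotone. Let $T$ be a maximal monotone extension of it. Every $(x,v)\in\gph T$ satisfies $\langle x,v\rangle\ge\delta\|x\|$, which gives (i). After a shift of the index, our sequence is the one generated by \eqref{eq:ppa}, which gives (ii).
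\end{proof}

Given $0<s<2$, choose $\gamma\in(\frac12,1]$ with $\gamma s\le1$. Then $\sum_k(1+d_k)^{-s}=\infty$, although $v^k\not\to0$. Moreover, for each prox-function in \eqref{eq:examples}, escape from a unique zero at a rate $k^\gamma$ with $\gamma>0$ occurs in some dimension \emph{if and only if} $\frac12<\gamma\le1$. Smaller exponents are excluded by Theorem~\ref{thm:main}, and larger ones by the boundedness of the steps.

By (i), these operators satisfy the H\"older growth condition of \cite{LP} with every exponent. The classical PPA finds their zero in finitely many steps.

\subsection{Bounded iterates that do not converge}
The same loops show that Theorem~\ref{thm:full} does not extend to powers of the $\ell^p$-norm, and that the exponent in Theorem~\ref{thm:rate}(iii) is optimal.

\begin{theorem}\label{thm:wander}
Let $\phi=\frac1p\|\cdot\|_p^p$ with $p\ne2$, and let $\mu\in(\frac12,1]$. There are a dimension $n$, a maximal monotone operator $T$ on $\R^n$ with bounded domain, and a starting point such that:
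\begin{enumerate}
\item The limit points of $\{x^k\}$ form a nondegenerate segment in $Z$.
\item $\|x^{k+1}-x^k\|_p\asymp k^{-\mu}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\beta\in(1-\mu,\frac12)$, so that $\kappa<0$. Put $\eta=-\kappa/3$ and $\nu=(p-1)\mu$. Stack the curves \eqref{eq:curves} belonging to the two paths
\[
\xi_1(t)=\big(0,\,0,\,\varepsilon_0t^{\mu-1}\cos\log t\big),\qquad\xi_2(t)=\big(\varepsilon_0,\,0,\,-\varepsilon_0t^{\mu-1-\eta}\big),
\]
and denote the results again by $y,\tilde y,v$. They satisfy the estimates of Lemma~\ref{lem:sample}, by addition. With $\bu_1=(\bu,0)$ and $\bu_2=(0,\bu)$, we have
\begin{gather*}
y(t)=\tilde y(t)-\varepsilon_0t^{-1}\cos(\log t)\,\bu_1+\varepsilon_0t^{-1-\eta}\,\bu_2,\\
\langle\bu_1,v(t)\rangle=0,\qquad\langle\bu_2,v(t)\rangle=(m+1)\varepsilon_0t^{-\nu},\qquad\phi^*(v(t))=2(m+1)E\,t^{-\mu-\nu}.
\end{gather*}
Put $y^k=y(k)$ and $v^k=v(k)$. If $\Delta\le\Delta_0$, Lemma~\ref{lem:sample}(iii) gives
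\[
P_{ij}\ge(j-i)^2j^{-\mu-\nu}\big(cj^{-1}-Cj^{2\beta-2}\big).
\]
If $\Delta>\Delta_0$, the drift contributes
\[
B_{ij}:=(m+1)\,\varepsilon_0^2\,(i^{-\nu}-j^{-\nu})\sum_{k=i+1}^jk^{-1-\eta}\ge c(j-i)^2j^{-2-\nu-\eta}
\]
to $P_{ij}$. For $j\le2i$, the oscillating part contributes at least $-C(j-i)^2j^{-2-\nu-2\eta}$, by Lemma~\ref{lem:sample}(ii). For $j>2i$, it contributes at least $-Ci^{-\nu-3\eta}$, by Lemma~\ref{lem:sample}(i), whereas $B_{ij}\ge B_{i,2i}\ge ci^{-\nu-\eta}$. In all three cases $P_{ij}\ge0$ for $j>i\ge k_0$, if $k_0$ is large.

Put $x^{k_0}=0$ and $x^{k+1}=x^k-y^k$. The series $\sum_k\tilde y(k)$ converges by Lemma~\ref{lem:sample}(i), and so does $\sum_kk^{-1-\eta}$. Comparing $\sum_kk^{-1}\cos\log k$ with its integral, we obtain
\[
x^k=\bar x+\varepsilon_0\sin(\log k)\,\bu_1+o(1)
\]
for some $\bar x$. The limit points therefore form a nondegenerate segment. Also, $\|y^k\|_p^p=q\phi^*(v^k)\asymp k^{-p\mu}$.

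Take a maximal monotone extension of $\{(x^{k+1},v^k):k\ge k_0\}$. Add to it the normal cone of a closed ball that contains all iterates in its interior. The sum $T$ is maximal monotone \cite[Corollary 12.44]{RW98}, has bounded domain, and generates our sequence after a shift of the index. Since $v^k\to0$, the limit points are zeros of $T$.
\end{proof}

\section{Application: the anisotropic proximal augmented Lagrangian method}\label{sec:alm}
For the convex problem $\min_xf_1(x)+f_2(Ax)$, the proximal augmented Lagrangian method of \cite[Section 5]{LP} is \eqref{eq:ppa} applied to
\[
T(x,w)=\big(\partial f_1(x)+A^\top w\big)\times\big(\partial f_2^*(w)-Ax\big).
\]
For equality-constrained quadratic programs this operator need not be coercive. It is, however, \emph{piecewise polyhedral}: its graph is a finite union of polyhedra. This holds whenever $f_1$ and $f_2$ are convex and piecewise linear-quadratic \cite[Proposition 12.30]{RW98}. For such operators the existence of a zero suffices.

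\begin{theorem}\label{thm:poly}
Let $T$ be piecewise polyhedral. For every starting point the following hold:
\begin{enumerate}
\item For every prox-function, $v^k\to0$ and $d_k\to0$.
\item If $\phi$ is as in Theorem~\ref{thm:full}, or if $\phi=\frac1p|\cdot|^p$ for a norm $|\cdot|$ and some $p>2$, then $x^k$ converges to a point of $Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
``(i)'': We use Hoffman's bound \cite{Hof52}. For every matrix $B$ there is $L$ such that the distance from any $x$ to any nonempty set $\{x':Bx'\le b\}$ is at most $L\|(Bx-b)_+\|$. Write the pieces of $\gph T$ as $\{(x,v):B_lx\le b_l-C_lv\}$. Since $\{v^k\}$ is bounded, Hoffman's bound at $x=0$ provides a bounded sequence $z^k\in T^{-1}(v^k)$.

Fix $z\in Z$ and put $\pi_k:=\langle x^{k+1}-z,v^k\rangle\ge0$. Monotonicity gives $\langle z^k-x^k,v^k-v^{k-1}\rangle\ge0$, and hence
\begin{align*}
\pi_k-\pi_{k-1}&=-\langle y^k,v^k\rangle+\langle x^k-z,v^k-v^{k-1}\rangle\\
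&\le-\langle y^k,v^k\rangle+\langle z^k-z,v^k-v^{k-1}\rangle .
\end{align*}
The last term tends to $0$. If $v^k\not\to0$, Lemma~\ref{lem:basic}(ii) would therefore give $\pi_k\to-\infty$, which is impossible. So $v^k\to0$.

The remaining step is Robinson's argument \cite{Rob81}. Projections of polyhedra are closed. For large $k$, a piece containing $(x^{k+1},v^k)$ therefore also contains a point with $v=0$. Hoffman's bound then gives $d_{k+1}=O(\|v^k\|)$.

``(ii)'': The first case follows from (i) and Theorem~\ref{thm:full}. In the second case $\langle y^k,v^k\rangle=|y^k|^p$, and the dual norm of $v^k$ equals $|y^k|^{p-1}$. Lemma~\ref{lem:basic}(iii) with $N=0$ gives $|y^{k+1}|=O(d_{k+1})=O(|y^k|^{p-1})$. Since $y^k\to0$ and $p>2$, the steps are summable.
\end{proof}

The block-separable cubic prox-function in the experiments of \cite{LP} has the form required in (ii). With exact subproblem solutions, that method therefore converges on every convex quadratic program that has a solution.

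\section{Conclusion}\label{sec:concl}
For regular prox-functions, the limit point hypothesis of \cite{LP} can be weakened to $\sum_k(1+d_k)^{-2}=\infty$. For the standard separable prox-functions, no smaller exponent works in all dimensions. Under the original hypothesis, the full sequence converges for the hyperbolic cosine and exponential prox-functions, and it can fail to converge for every $\frac1p\|\cdot\|_p^p$ with $p\ne2$. We have not determined the smallest dimensions in which the counterexamples exist. Nor have we characterized all prox-functions for which bounded iterates must converge.

\begin{thebibliography}{99}
\bibitem{BL78} H.~Br\'ezis and P.-L.~Lions. Produits infinis de r\'esolvantes. \emph{Israel J. Math.} 29 (1978), 329--345.
\bibitem{Cas57} J.~W.~S.~Cassels. \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.
\bibitem{GG23} J.~Gao and X.~Geng. High-order proximal point algorithm for the monotone variational inequality problem and its application. arXiv:2308.07689.
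\bibitem{Gro86} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.
\bibitem{GY20} G.~Gu and J.~Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. \emph{SIAM J. Optim.} 30 (2020), 1905--1921.
\bibitem{HL30} G.~H.~Hardy and J.~E.~Littlewood. A maximal theorem with function-theoretic applications. \emph{Acta Math.} 54 (1930), 81--116.
\bibitem{Hof52} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{LP} E.~Laude and P.~Patrinos. Anisotropic proximal point algorithm. arXiv:2312.09834.
\bibitem{Luq84} J.~Luque. \emph{Nonlinear Proximal Point Algorithms}. PhD thesis, Massachusetts Institute of Technology, 1984.
\bibitem{Oht23} S.~Ohta. How does the contraction property fail for convex functions on normed spaces? arXiv:2311.15152.
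\bibitem{OBLP23} K.~A.~Oikonomidis, A.~Bodard, E.~Laude and P.~Patrinos. Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205.
\bibitem{RQ26} P.~Richt\'arik and X.~Qian. Broximal gradient descent in general norms: convergence without Fej\'er monotonicity. arXiv:2611.24645.
\bibitem{Rob81} S.~M.~Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Programming Stud.} 14 (1981), 206--214.
\bibitem{Roc76} R.~T.~Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14 (1976), 877--898.
\bibitem{RW98} R.~T.~Rockafellar and R.~J-B~Wets. \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}
\end{document}
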